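\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\ab}{\mathrm{abs}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Sparse Factors of the Inverse Laplacian\\ via Graph Disaggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph disaggregation replaces a vertex by several copies. The preconditioners built from it require a solve with the Laplacian of the disaggregated graph. We show that this solve can be replaced by weighted sums over disjoint groups of copies. For every connected graph with $n$ vertices and arbitrary positive weights, and every $0<\epsilon<1$, there is a rectangular matrix $Z$ with $\mathrm{poly}(\log n,1/\epsilon)$ nonzeros in each row such that the quadratic form of $ZZ^T$ is within a factor $1\pm\epsilon$ of that of the inverse Laplacian, on all vectors orthogonal to the constants. The same holds for the inverse of every positive definite, symmetric, diagonally dominant matrix. A simpler construction gives every connected graph an additive preconditioner with $O(\log^2 n)$ nonzeros per row and condition number at most $24\log n$. Already on a path, a bounded condition number requires $\Omega(\log n)$ nonzeros per row on average. The results are existence theorems; we give no bound on the setup time.
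\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C50; 65F08; 65F50; 65N55

\section{Introduction}

Linear systems in the Laplacian $A$ of a weighted graph arise in network analysis, in the discretization of diffusion problems, and inside eigenvalue solvers. On a parallel machine, the most convenient preconditioner is an explicit one, $B=ZZ^T$ with $Z$ sparse. Applying it takes two matrix-vector products, with no substitution and no recursion. The finite element preconditioner of Bramble, Pasciak, and Xu has this form \cite{BPX,Griebel}, as do factorized sparse approximate inverses \cite{BMT,KY}. Sch\"afer, Sullivan, and Owhadi proved that Green's matrices of elliptic operators in a fixed dimension have accurate factors with a nearly linear number of nonzeros \cite{SSO}. The guarantees in \cite{BPX,SSO} rest on low-dimensional geometry, which scale-free networks and most other graphs do not have.

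For arbitrary graphs, the known approximate inverses are implicit. Peng and Spielman use a chain of sparse matrices whose length grows with the condition number \cite{PS}, and Cheng et al.\ obtain a factor of the inverse as a product of such a chain \cite{CCLPT}. Lee, Peng, and Spielman \cite{LPS} and Kyng and Sachdeva \cite{KS} construct sparse Cholesky factors of $A$ itself. When these operators are multiplied out or inverted, they are dense in general. Multilevel methods based on aggregation in graphs are studied in \cite{BCKZ,HL}. To our knowledge, it was not known whether every graph admits a preconditioner $ZZ^T$ in which both the number of nonzeros per row of $Z$ and the condition number are polylogarithmic.

This is also a question about graph disaggregation, which Kuhlemann and Vassilevski proposed as a way to limit communication \cite{KV}. Hu, Urschel, and Zikatanov \cite{HUZ} showed that, for large enough internal weights, a preconditioner $B_D$ for the disaggregated Laplacian $A_D$ yields a preconditioner $B$ with $\kappa(BA)\le(1+\epsilon)\kappa(B_DA_D)$. One is then left with another Laplacian to invert. Suppose instead that a matrix $Z$ with sparse rows is given. Split each vertex $y$ into one copy $(y,j)$ for each nonzero $Z_{yj}$, and let $P$ be the prolongation that assigns the value at $y$ to all its copies. Then $ZZ^T=P^TB_DP$, where $B_D$ is block diagonal with one block of rank one for each column of $Z$. The auxiliary solve has become one weighted sum per group of copies.

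We prove that such a disaggregation exists for every graph and every accuracy. Our main result, Theorem~\ref{thm:main}, gives for every connected graph with $n\ge2$ vertices and positive weights, and every $0<\epsilon<1$, a matrix $Z$ with $O(\epsilon^{-7}\log^{23}n)$ nonzeros in each row such that
\begin{equation}\label{eq:goal}
(1-\epsilon)\ip{A^+b}{b}\le \|Z^Tb\|^2\le(1+\epsilon)\ip{A^+b}{b}\qquad\text{for all } b\perp\one .
\end{equation}
The bound does not depend on the degrees or the weights. In particular, the energy of any electrical flow can be estimated from the sparse rows of its sources and sinks alone. The matrix $Z$ is rectangular and need not be triangular. We have not optimized the exponents. The proof uses a fixed point theorem, and we do not claim an efficient construction.

First, we slice heat kernels along their level sets. This already gives a nonnegative $Z$ with $O(\log^2n)$ nonzeros per row and condition number at most $24\log n$. Then, we show that every graph can be divided into overlapping subdomains of $r$ vertices, at the price of a diagonal term that exceeds the Laplacian in at most $n/r$ directions. Finally, we use these diagonal terms to write the inverse as a sum of $O(\log n)$ levels, and sparsify a factor of each level. We end with lower bounds for the path.

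\section{Disaggregation Along the Heat Flow}

Let $\mathsf G=(V,E,w)$ be a connected graph with $n\ge2$ vertices and positive weights. Parallel edges are allowed. For an edge $e=(u,v)$, set $(\nabla f)(e)=\sqrt{w_e}\,(f(u)-f(v))$. The Laplacian is $A=\nabla^T\nabla$, the energy seminorm is $\|f\|_A=\|\nabla f\|$, and $\Pi=\nabla A^+\nabla^T$ is the orthogonal projection onto the range of $\nabla$. By $\kappa(BA)$ we mean the condition number of $\nabla B\nabla^T$ on that range.

We write $|X|$ for the entrywise absolute value of a matrix, $\nnz(X)$ for its number of nonzeros, and $\|X\|_{\ab}$ for the spectral norm of $|X|$. This norm is submultiplicative and does not increase on passing to a submatrix. The symbol $\lesssim$ hides absolute constants, and logarithms are natural.

We use the following concentration inequalities \cite[Chapters 5 and 6]{Tropp}. If $X_i$ are independent $d_1\times d_2$ random matrices with $\|X_i\|\le\rho$, and both $\|\sum\E X_iX_i^T\|$ and $\|\sum\E X_i^TX_i\|$ are at most $v$, then
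\begin{equation}\label{eq:bern}
\E\Big\|\sum_i(X_i-\E X_i)\Big\|\lesssim\sqrt{v\log(d_1+d_2)}+\rho\log(d_1+d_2).
\end{equation}
For positive semidefinite $X_i$, one may take $v=\rho\|\sum\E X_i\|$. If the $X_i$ are positive semidefinite of order $d$, with $\|X_i\|\le1$ and $\sum\E X_i\succeq sI$, then
\begin{equation}\label{eq:chern}
\mathbb P\Big(\lambda_{\min}\Big(\sum_i X_i\Big)\le s/2\Big)\le d\,e^{-s/8}.
\end{equation}
We also use the scalar Chernoff bound: a sum of independent Bernoulli variables with mean at most $s$ exceeds $2s$ with probability at most $e^{-s/3}$.

We begin with two elementary facts. The second is a form of the truncation method for Sobolev inequalities \cite{BCLS}.

\begin{lemma}\label{lem:overlap}
Let $x_\xi\in\R^E$ be unit vectors, and let $\nu$ be a measure with $\nu\{\xi:x_\xi(e)\ne0\}\le k$ for every $e$. Then $\int x_\xi x_\xi^T\,d\nu\preceq kI$.
\end{lemma}

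\begin{proof}
Integrate the inequality $\ip{x_\xi}{z}^2\le\sum_{e:\,x_\xi(e)\ne0}z(e)^2$.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $\log_+=\max(\log,0)$. For $a,b\ge0$,
\[
\int_0^\infty\log_+\frac aT\,dT=a,\qquad \int_0^\infty\log_+^2\frac aT\,dT=2a,\qquad
\int_0^\infty\Big(\log_+\frac aT-\log_+\frac bT\Big)^2dT\le4(\sqrt a-\sqrt b)^2 .
\]
\end{lemma}

\begin{proof}
The two identities are direct computations, and the second gives the inequality when $ab=0$. If $a=x^2b$ with $b>0$ and $x\ge1$, the last integral equals $2b(x^2-1-2\log x)$. The claim is then $x^2-4x+3+2\log x\ge0$. This function vanishes at $1$ and has derivative $2(x-1)^2/x$.
\end{proof}

The next lemma expands every vector in functions with small overlap. Its last assertion is known. Schild, Rao, and Srivastava proved $\|\Pi\|_{\ab}=O(\log^2n)$ \cite{SRS}. The order $\log n$ and, as far as we know, the use of entropy along the heat flow to obtain it are due to Gurel-Gurevich, Nachmias, and Sachdeva \cite{GNS}.

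\begin{lemma}\label{lem:frame}
There are a finite measure $\nu$, functions $\varphi_\xi\ge0$ on $V$ with $\|\varphi_\xi\|_A=1$, and vectors $a_\xi\in\R^E$ with the following properties.
\begin{enumerate}
\item[(i)] For every $f$, the vector $f-\int\ip{a_\xi}{\nabla f}\varphi_\xi\,d\nu$ is constant. The integral converges absolutely.
\item[(ii)] For every $y\in V$, we have $\nu\{\xi:\varphi_\xi(y)\neq0\}\le3\log n$.
\item[(iii)] For every $x\in\R^E$, we have $\int\ip{a_\xi}{x}^2d\nu\le\|x\|^2$ and $\int\ip{|a_\xi|}{|x|}^2d\nu\le3\log n\,\|x\|^2$.
\end{enumerate}
Moreover, $\|\Pi\|_{\ab}\le3\log n$.
\end{lemma}

\begin{proof}
Let $\mu$ be a strictly positive probability vector on $V$, and let $D=\operatorname{diag}(\mu)$. For $t>0$, let $q_{z,t}$ be column $z$ of the symmetric matrix $e^{-tD^{-1}A}D^{-1}$. It is positive and nonconstant, and $\sum_y\mu(y)q_{z,t}(y)=1$. Let $\omega_\mu$ be the image of the measure $2\mu(z)\,dt$ on $V\times(0,\infty)$ under $(z,t)\mapsto q_{z,t}$. We have
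\begin{equation}\label{eq:repro}
\int\ip{\nabla q}{\nabla f}\,q\,d\omega_\mu=2\int_0^\infty e^{-2tD^{-1}A}D^{-1}Af\,dt=f-\ip{\mu}{f}\one ,
\end{equation}
where the integrand decays exponentially in $t$.

Put $\mathcal I(q)=4\|\sqrt q\|_A^2$. Since $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$, the function $q=q_{z,t}$ satisfies
\[
-\frac d{dt}\sum_y\mu(y)q(y)\log q(y)=\ip{Aq}{\log q}\ge \mathcal I(q).
\]
The sum on the left decreases from $\log(1/\mu(z))$ to $0$. Hence, the vector $h_\mu=\int \mathcal I(q)\,q\,d\omega_\mu\ge0$ obeys
\[
\ip{\mu}{h_\mu}=\int \mathcal I(q)\,d\omega_\mu\le2\sum_z\mu(z)\log\frac1{\mu(z)}\le2\log n .
\]
We claim that some convex combination of the vectors $h_\mu$ has all entries below $3\log n$. Otherwise, a separating hyperplane gives a probability vector $c$ with $\ip{c}{h_\mu}\ge3\log n$ for all $\mu$. The choice $\mu=0.9c+0.1\cdot\one/n$ then gives $\ip{\mu}{h_\mu}\ge2.7\log n$, a contradiction. Let $\omega$ be the same convex combination of the measures $\omega_\mu$, so that
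\begin{equation}\label{eq:load}
\int \mathcal I(q)\,q(y)\,d\omega\le3\log n\qquad\text{for all }y\in V.
\end{equation}

The symmetric matrix $\int\nabla q\,(\nabla q)^Td\omega$ maps into the range of $\nabla$ and, by \eqref{eq:repro}, is the identity there. Therefore, it equals $\Pi$. For $e=(u,v)$, we have $|\nabla q(e)|=|\nabla\sqrt q\,(e)|\,(\sqrt{q(u)}+\sqrt{q(v)})$. The Cauchy--Schwarz inequality and \eqref{eq:load} give
\begin{equation}\label{eq:absq}
\int\ip{|\nabla q|}{|x|}^2d\omega\le\int\frac{\mathcal I(q)}2\sum_{e=(u,v)}x(e)^2\big(q(u)+q(v)\big)\,d\omega\le3\log n\,\|x\|^2 .
\end{equation}
As $|\Pi|\le\int|\nabla q||\nabla q|^Td\omega$ entrywise, the bound on $\|\Pi\|_{\ab}$ follows.

Now let $\xi=(q,T)$ with $0<T<\max q$, and set
\[
d\nu=\mathcal I(q)\,dT\,d\omega,\qquad g_\xi=\log_+\frac qT,\qquad
\varphi_\xi=\frac{g_\xi}{\|g_\xi\|_A},\qquad a_\xi=\frac{\|g_\xi\|_A}{\mathcal I(q)}\nabla q .
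\]
By Lemma~\ref{lem:slice}, $\int g_\xi\,dT=q$ and $\int\|g_\xi\|_A^2\,dT\le \mathcal I(q)$. The first relation turns \eqref{eq:repro} into (i). The second turns the formula for $\Pi$ and \eqref{eq:absq} into (iii). Finally, $\varphi_\xi(y)\neq0$ exactly when $T<q(y)$, so (ii) is \eqref{eq:load}. It also shows that $\nu$ is finite.
\end{proof}

Sampling these functions gives our first preconditioner. It is the Jacobi method in a redundant generating system, as is the preconditioner of \cite{BPX}.

\begin{theorem}\label{thm:bpx}
Let $A$ be the Laplacian of a connected graph with $n\ge2$ vertices and positive weights. There is an entrywise nonnegative matrix $Z$ with $O(\log^2n)$ nonzeros in each row such that $Z^TAZ$ has unit diagonal and
\[
\kappa(ZZ^TA)\le24\log n .
\]
\end{theorem}

\begin{proof}
By (i), (iii), and the Cauchy--Schwarz inequality,
\[
\|f\|_A^2=\int\ip{a_\xi}{\nabla f}\ip{\nabla\varphi_\xi}{\nabla f}\,d\nu\le\|f\|_A\Big(\int\ip{\nabla\varphi_\xi}{\nabla f}^2d\nu\Big)^{1/2}.
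\]
Thus $\int\nabla\varphi_\xi(\nabla\varphi_\xi)^Td\nu\succeq\Pi$. Taking traces shows that the total mass $|\nu|$ is at least $1$. Let the columns of $Z$ be $k=\lceil24|\nu|\log n\rceil$ independent samples $\varphi_\xi$ from $\nu/|\nu|$, and put $s=k/|\nu|\in[24\log n,\,24\log n+1]$.

By \eqref{eq:chern}, $\nabla ZZ^T\nabla^T\succeq\frac s2\Pi$, except with probability at most $n^{-2}$. By (ii), every row of $Z$ has at most $6s\log n$ nonzeros, except with probability at most $n^{1-s}$. Both events therefore hold for some sample. Each row of $\nabla Z$ then has at most $12s\log n$ nonzeros, and Lemma~\ref{lem:overlap} gives $\|\nabla Z\|^2\le12s\log n$.
\end{proof}

\section{Disaggregation into Small Subdomains}

To remove the factor $\log n$, we will combine many of the functions $\varphi_\xi$ in one column. This is affordable only if their supports are small. In this section, we construct the cutoff functions that make them small.

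It is convenient to work with a \emph{grounded Laplacian} of order $n\ge2$. This is the Laplacian of a connected graph on $V\cup\{o\}$, $|V|=n$, with the row and column of $o$ deleted. Vectors on $V$ are extended by zero at $o$, so that $A=\nabla^T\nabla$ is positive definite, and $A^{-1}$ is entrywise nonnegative. Adding a diagonal matrix $M\ge0$ to $A$ amounts to adding edges to $o$. From now on, $\ell=\log(n+1)>1$.

Given such an $M$, the matrix $(A+M)^{-1}M$ is nonnegative and has row sums at most one, because $A\one\ge0$. Complete its row $y$ to a probability vector $\pi_y$ on $V\cup\{o\}$ by placing the missing mass at $o$, and let $\pi_o$ be the point mass at $o$. Define
\[
d_M(y,z)=\|\pi_y-\pi_z\|_1 .
\]
This pseudometric compares the places where random walks from $y$ and $z$ are killed. Below, $w_{uv}$ is the total weight between $u$ and $v$.

\begin{lemma}\label{lem:hardy}
For every diagonal $M\ge0$ and every $f\in\R^V$,
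\[
\sum_{u,v\in V}w_{uv}\,d_M(u,v)^2f(u)^2\le4\ell\,\|f\|_{A+M}^2 .
\]
\end{lemma}

\begin{proof}
With $e_u$ the point mass at $u$, the definition of $\pi_u$ gives
\[
(A_{uu}+M_{uu})\pi_u=\sum_{v\in V\cup\{o\}}w_{uv}\pi_v+M_{uu}e_u .
\]
Let $H(u)\in[0,\ell]$ be the entropy of $\pi_u$, so that $H(o)=0$. The entropy of a mixture is the mean entropy of its components plus their mean relative entropy with respect to the mixture. By Pinsker's inequality,
\[
\big((A+M)H\big)(u)\ge\tfrac12W(u),\qquad\text{where }W(u)=\sum_{v\in V}w_{uv}d_M(u,v)^2 .
\]
The same bound holds for $h=\one+H$, since $(A+M)\one\ge0$. Write $S=A+M$. The classical ground state identity reads
\[
\ip{Sf}{f}-\sum_{u\in V}\frac{(Sh)(u)}{h(u)}f(u)^2=\frac12\sum_{u,v\in V}w_{uv}h(u)h(v)\Big(\frac{f(u)}{h(u)}-\frac{f(v)}{h(v)}\Big)^2\ge0 .
\]
As $1\le h\le2\ell$, the result follows.
\end{proof}

A large $M$ separates the vertices in $d_M$, while a small $M$ is dominated by $A$. A fixed point argument balances these two requirements at all vertices at once. Set $\eta=1/32$.

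\begin{lemma}\label{lem:fixed}
For every integer $1\le r<n$, there is a diagonal $M\ge0$ such that
\begin{enumerate}
\item[(a)] every subset of $V$ with $d_M$-diameter less than $\eta$ has at most $r$ elements;
\item[(b)] $A^{-1}M$ has at most $n/r$ eigenvalues larger than one.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_y(M)$ be the $(r+1)$-st smallest of the numbers $d_M(y,z)$, $z\in V$. It is continuous in $M$. On the box $\prod_y[0,3A_{yy}]$, consider the map that sends $M_{yy}$ to the point of $[0,3A_{yy}]$ nearest to $M_{yy}+\eta-\rho_y(M)$. By Brouwer's theorem, it has a fixed point $M$, and there
\begin{equation}\label{eq:compl}
\rho_y<\eta\ \Longrightarrow\ M_{yy}=3A_{yy},\qquad\qquad M_{yy}>0\ \Longrightarrow\ \rho_y\le\eta .
\end{equation}

Suppose that a set with more than $r$ elements has diameter less than $\eta$. Each of its elements $y$ has $\rho_y<\eta$, and so
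\[
\pi_y(y)=M_{yy}\big((A+M)^{-1}\big)_{yy}\ge\frac{M_{yy}}{A_{yy}+M_{yy}}=\frac34 .
\]
Two distinct elements are then at distance at least $1$, a contradiction. This proves (a).

Let $U=\{y:M_{yy}>0\}$, which we may assume to be nonempty. Choose a maximal subset of $U$ whose points are at pairwise distances greater than $2\eta$. The closed $\eta$-balls about these points are disjoint, and by \eqref{eq:compl} each contains more than $r$ vertices. Assigning each point of $U$ to a nearest chosen point divides $U$ into at most $n/r$ clusters of diameter at most $4\eta$.

Let $T$ be the $U\times U$ block of $(A+M)^{-1}M$, and let $Q$ average over each cluster with weights $M_{yy}$. Both are nonnegative, have row sums at most one, and are self-adjoint in $L^2(U,M)$. Hence, $(I-Q)T$ has norm at most $2$ on $L^1(U,M)$. By the bound on the diameters, it has norm at most $4\eta$ on $L^\infty(U)$. By interpolation, its norm on $L^2(U,M)$ is at most $\sqrt{8\eta}=1/2$. Since $QT$ has rank at most $n/r$, at most $n/r$ eigenvalues of $T$ exceed $1/2$. The nonzero eigenvalues of $T$ are the numbers $x/(1+x)$, with $x$ a nonzero eigenvalue of $A^{-1}M$. This proves (b).
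\end{proof}

An \emph{$r$-partition of unity} is a family of functions $\theta_\zeta\ge0$ on $V$, each with at most $r$ nonzero values, together with a measure $\tau$ such that
\[
\int\theta_\zeta(y)\,d\tau=1,\qquad \tau\{\zeta:\theta_\zeta(y)\ne0\}\le1\qquad\text{for all }y\in V.
\]
Products of functions on $V$ are taken pointwise.

\begin{theorem}\label{thm:pou}
Let $A$ be a grounded Laplacian of order $n$, and let $1\le r<n$ be an integer. There are a diagonal $M\ge0$ and an $r$-partition of unity such that $A^{-1}M$ has at most $n/r$ eigenvalues larger than one, and
\[
\int\|\theta_\zeta f\|_A^2\,d\tau\lesssim\ell^3\,\|f\|_{A+M}^2\qquad\text{for all }f\in\R^V .
\]
\end{theorem}

\begin{proof}
Take $M$ from Lemma~\ref{lem:fixed} and write $d=d_M$. Let $\gamma=1/(2\sqrt n)$, and define $\beta\lesssim\ell$ by $e^{-\beta\eta/2}=\gamma$. For $y\in V$, define vectors $g(y),\chi(y)\in\R^V$ by
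\[
g_z(y)=\max\big(e^{-\beta d(y,z)}-\gamma,\,0\big),\qquad \chi(y)=g(y)/\|g(y)\| .
\]
Note that $\|g(y)\|\ge g_y(y)\ge1/2$. The support of $\chi_z$ has diameter less than $\eta$, so it has at most $r$ elements. We have
\[
|g_z(u)-g_z(v)|\le\beta d(u,v)\big(g_z(u)+g_z(v)+\gamma\big),
\]
and so $\|g(u)-g(v)\|\le3\beta d(u,v)\max(\|g(u)\|,\|g(v)\|)$. Therefore, $\|\chi(u)-\chi(v)\|\le6\beta d(u,v)$.

Let $\zeta=(z,T)$, let $\tau$ be counting measure on $V$ times Lebesgue measure on $(0,1)$, and put $\theta_\zeta=\log_+(\chi_z^2/T)$. By Lemma~\ref{lem:slice}, this is an $r$-partition of unity, with
\[
\int\theta_\zeta(v)^2d\tau=2,\qquad\int\big(\theta_\zeta(u)-\theta_\zeta(v)\big)^2d\tau\le144\beta^2d(u,v)^2 .
\]
For $u,v\in V$, it follows that
\[
\int\big(\theta_\zeta(u)f(u)-\theta_\zeta(v)f(v)\big)^2d\tau\le4\big(f(u)-f(v)\big)^2+288\beta^2d(u,v)^2f(u)^2 .
\]
For an edge from $u$ to $o$, the corresponding integral is $2f(u)^2$. Summing over the edges and applying Lemma~\ref{lem:hardy} gives the result.
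\end{proof}

The exceptional eigenvectors play the role of a spectral coarse space in domain decomposition, as in \cite{GenEO}. Here the subdomains are chosen so that the dimension of that space is bounded for every graph.

\section{Preconditioning Using Sparse Factors}

We now pass from $A$ to $A+\delta M$, with $M$ as in Theorem~\ref{thm:pou} and $\delta$ small. Up to a small error, the inverse changes in few directions. The next lemma factors this change while controlling the absolute norm, which is the quantity needed for sampling.

\begin{lemma}\label{lem:factor}
Let $A$ be a grounded Laplacian of order $n$, and let $\delta>0$. Let $M\ge0$ be diagonal, and suppose that $A^{-1}M$ has at most $m$ eigenvalues larger than one. There is a matrix $F$ with
\[
0\preceq A^{-1}-(A+\delta M)^{-1}-FF^T\preceq4\ell\delta A^{-1},\qquad
\operatorname{tr}(F^TAF)\le m+1,\qquad\|\nabla F\|_{\ab}\lesssim\ell^4 .
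\]
\end{lemma}

\begin{proof}
For any diagonal $N\ge0$, the gradient of $A+N$ is obtained by appending the rows of $N^{1/2}$ to $\nabla$. The last assertion of Lemma~\ref{lem:frame}, applied to that graph, gives
\begin{equation}\label{eq:blocks}
\|\nabla(A+N)^{-1}\nabla^T\|_{\ab}\le3\ell,\qquad\|\nabla(A+N)^{-1}N^{1/2}\|_{\ab}\le3\ell .
\end{equation}
Let $R=(A+\delta M)^{-1}$ and
\[
F_0=\big[\,(A^{-1}-R)\nabla^T,\ \ R(\delta M)^{1/2}\,\big].
\]
Then $F_0F_0^T=A^{-1}-2R+R(A+\delta M)R=A^{-1}-R$, and $\|\nabla F_0\|_{\ab}\le9\ell$ by \eqref{eq:blocks}.

Let $S=(A+M)^{-1}$, $j=\lceil\ell\rceil$, and $F=(SM)^jF_0$. On an eigenvector of $A^{-1}M$ with eigenvalue $x\ge0$, the matrices $F_0F_0^TA$ and $FF^TA$ act as multiplication by
\[
\frac{\delta x}{1+\delta x}\qquad\text{and}\qquad\Big(\frac x{1+x}\Big)^{2j}\frac{\delta x}{1+\delta x},
\]
respectively. The difference lies between $0$ and $2j\delta x/(1+x)\le4\ell\delta$. The second number is always at most one, and it is at most $4^{-j}\le1/n$ when $x\le1$. This proves the first two assertions.

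Since $I-SM=S\nabla^T\nabla$, we have
\[
\nabla F=\Big(I-\sum_{i=0}^{j-1}\nabla(SM)^iS\nabla^T\Big)\nabla F_0 .
\]
The term with $i=0$ is bounded by \eqref{eq:blocks}. For $i\ge1$,
\[
\nabla(SM)^iS\nabla^T=(\nabla SM^{1/2})\,(M^{1/2}SM^{1/2})^{i-1}\,(M^{1/2}S\nabla^T).
\]
The middle factor is entrywise nonnegative and has norm at most one. Each such term therefore has absolute norm at most $9\ell^2$, and $\|\nabla F\|_{\ab}\lesssim j\ell^3\lesssim\ell^4$.
\end{proof}

Next, we sparsify a factor with few columns. Sampling the entries of the factor, as in \cite{AM}, would create too much energy. We sample instead its coefficients with respect to the functions $\theta_\zeta\varphi_\xi$.

\begin{lemma}\label{lem:sparse}
Let $A=\nabla^T\nabla$ and $A'=\nabla'^T\nabla'$ be grounded Laplacians on $V$. Suppose that some $r$-partition of unity satisfies $\int\|\theta_\zeta f\|_A^2\,d\tau\le K\|f\|_{A'}^2$ for all $f$, where $K\ge1$. Let $F\in\R^{n\times m}$ satisfy $\|\nabla'F\|_{\ab}\le\Gamma$, where $\Gamma\ge1$. For every $0<\epsilon<1$, there is $Z\in\R^{n\times m}$ with
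\[
\|\nabla(Z-F)\|\le\epsilon,\qquad\nnz(Z)\lesssim K\Gamma^2\ell^2\epsilon^{-2}\log(n+m)\,(n+mr).
\]
\end{lemma}

\begin{proof}
We may assume that $F\neq0$ and, after merging parallel edges, that $\nabla$ has at most $n^2$ rows. Apply Lemma~\ref{lem:frame} to the graph of $A'$, and subtract from each $\varphi_\xi$ its value at $o$. We still have $\|\varphi_\xi\|_{A'}=1$, and now $\nu\{\varphi_\xi(y)\ne0\}\le6\ell$. The columns of $F$ are
\[
f_j=\int c_j(\xi)\varphi_\xi\,d\nu,\qquad\text{where }c_j(\xi)=\ip{a_\xi}{\nabla'f_j}.
\]
By (iii), the nonnegative matrix with entries $G_{ij}=\int|c_i||c_j|\,d\nu$ has norm at most $3\ell\Gamma^2$. Put $\Lambda=4\ell\Gamma^2$ and $v=(\Lambda I-G)^{-1}\one$. Then $v>0$ and $Gv\le\Lambda v$. Setting $\alpha(\xi)=\sum_j|c_j(\xi)|v_j$ and $\psi=\theta_\zeta\varphi_\xi$, we obtain
\begin{equation}\label{eq:two}
\iint|c_j|\,\alpha\,\|\psi\|_A^2\,d\tau\,d\nu\le K\Lambda v_j,\qquad\quad(\nu\times\tau)\{\psi(y)\ne0\}\le6\ell
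\end{equation}
for all $j$ and $y$. With $e_j$ the standard basis of $\R^m$, we also have $F=\sum_j\iint c_j\,\psi\,e_j^T\,d\tau\,d\nu$.

Let $\sigma=c_0\epsilon^2/\log(n+m)$, where $c_0$ is a small absolute constant. On the triples $(\xi,\zeta,j)$ with $c_j\psi\ne0$, define $p=p_1+p_2$, where
\[
p_1=\frac{K\Lambda}{\sigma}\cdot\frac{|c_j|v_j}{\alpha},\qquad\qquad p_2=\frac{12\ell}{\sigma}\cdot\frac{|c_j|\,\alpha\,\|\psi\|_A^2}{v_j}.
\]
All sums and integrals below are over these triples. We have $\sum_jp_1\le K\Lambda/\sigma$ and $\nnz(\psi)\le r$. Using the second bound in \eqref{eq:two} for $p_1$ and the first for $p_2$, we find
\begin{equation}\label{eq:cost}
\sum_j\iint p\,\nnz(\psi)\,d\tau\,d\nu\le\frac{\ell K\Lambda}{\sigma}\,(6n+12mr).
\end{equation}
In particular, the total mass $|p|$ of $p$ is finite. Draw $k=\lceil|p|\rceil$ independent triples with density $p/|p|$, and let $Z$ be the sum of the corresponding matrices
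\[
\frac{|p|}{k}\cdot\frac{c_j}{p}\,\psi\,e_j^T .
\]
Then $\E Z=F$. Since $k<|p|+1$, the expectation of $\nnz(Z)$ exceeds the right side of \eqref{eq:cost} by at most $n$.

Let $X_1,\dots,X_k$ be the summands of $\nabla Z$. From $p\ge2\sqrt{p_1p_2}$, we get $\|X_i\|\le\sigma$. From $p\ge p_2$, we get
\[
\sum_i\E X_iX_i^T\preceq\sum_j\iint\frac{c_j^2}{p_2}\,\nabla\psi(\nabla\psi)^T d\tau\,d\nu\preceq\frac\sigma{12\ell}\iint\frac{\nabla\psi(\nabla\psi)^T}{\|\psi\|_A^2}\,d\tau\,d\nu\preceq\sigma I ,
\]
where the last step is Lemma~\ref{lem:overlap} with the second bound in \eqref{eq:two}. The matrix $\sum_i\E X_i^TX_i$ is diagonal. From $p\ge p_1$, its $j$-th entry is at most
\[
\iint\frac{c_j^2}{p_1}\|\psi\|_A^2\,d\tau\,d\nu=\frac{\sigma}{K\Lambda v_j}\iint|c_j|\,\alpha\,\|\psi\|_A^2\,d\tau\,d\nu\le\sigma .
\]
By \eqref{eq:bern}, $\E\|\nabla(Z-F)\|\le\epsilon/4$ when $c_0$ is small enough. Markov's inequality, applied to the error and to $\nnz(Z)$, gives a sample with both properties.
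\end{proof}

The cost in Lemma~\ref{lem:sparse} depends on the product of the number of columns and the size of the subdomains. By Theorem~\ref{thm:pou}, we can keep this product close to $n$ on every level.

\begin{theorem}\label{thm:total}
Let $A$ be a grounded Laplacian of order $n$, and let $0<\epsilon<1$. There is a matrix $Z$ with $\nnz(Z)\lesssim n\,\ell^{22}\epsilon^{-5}$ and
\begin{equation}\label{eq:approx}
(1-\epsilon)A^{-1}\preceq ZZ^T\preceq(1+\epsilon)A^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
If $\epsilon\le1/n$, take $Z=A^{-1/2}$. Otherwise, set
\[
J=\lceil\log_2n\rceil,\qquad\epsilon_0=\frac{\epsilon}{6(J+1)},\qquad\delta=\frac{\epsilon_0}{4\ell}.
\]
For $0\le k<J$, apply Theorem~\ref{thm:pou} to $A$ with $r=2^k$, and let $M_k$ be the resulting diagonal matrix. For $k=J$, take $M_J=0$ and the $2^J$-partition of unity that consists of the single function $\one$. Define
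\[
A_k=A+\delta\sum_{i=k}^JM_i=\nabla_k^T\nabla_k ,
\]
where $\nabla_k$ has at most $n^2$ rows. Since $A_k\succeq\delta(A+M_k)$, the partition of unity on level $k$ satisfies the hypothesis of Lemma~\ref{lem:sparse} with $A'=A_k$ and $K\lesssim\ell^4/\epsilon_0$. As $A_J=A$, we have
\[
A^{-1}=\sum_{k=0}^JT_k,\qquad\text{where }T_0=A_0^{-1}\text{ and }T_k=A_k^{-1}-(A_k+\delta M_{k-1})^{-1}\text{ for }k\ge1 .
\]

We first factor each term. Because $A_k\succeq A$, the matrix $A_k^{-1}M_{k-1}$ has at most $n/2^{k-1}$ eigenvalues larger than one. For $k\ge1$, let $F_k$ be the factor that Lemma~\ref{lem:factor} gives for $A_k$ and $M_{k-1}$. For $k=0$, take the exact factor $F_0=A_0^{-1}\nabla_0^T$. In all cases, $0\preceq T_k-F_kF_k^T\preceq\epsilon_0A_k^{-1}$, and $Y=\nabla_kF_k$ satisfies
\[
\|Y\|\le1,\qquad t:=\operatorname{tr}(Y^TY)\le4n/2^k,\qquad\|Y\|_{\ab}\lesssim\ell^4 .
\]

Next, we reduce the number of columns; a level with $t=0$ is simply omitted. Let $m_k=\lceil C\ell\epsilon_0^{-2}n/2^k\rceil$, where $C$ is a large absolute constant. Form $\widetilde F_k$ from $m_k$ independent columns of $F_k$, choosing a column $f$ with probability $\|f\|_{A_k}^2/t$ and rescaling it to have squared $A_k$-norm $t/m_k$. The matrix $\widetilde Y=\nabla_k\widetilde F_k$ satisfies
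\[
\E\,\widetilde Y\widetilde Y^T=YY^T,\qquad\E\,|\widetilde Y||\widetilde Y|^T=|Y||Y|^T .
\]
Both random matrices are sums of independent positive semidefinite terms of norm $t/m_k\le4\epsilon_0^2/(C\ell)$. By \eqref{eq:bern} and Markov's inequality, some sample has $\|\widetilde Y\widetilde Y^T-YY^T\|\le\epsilon_0$ and $\|\widetilde Y\|_{\ab}\lesssim\ell^4$. Using $A_k^{-1}\preceq A^{-1}$, we conclude that
\[
\|\nabla(\widetilde F_k\widetilde F_k^T-T_k)\nabla^T\|\le2\epsilon_0,\qquad\|\nabla\widetilde F_k\|\le\sqrt2 .
\]

Finally, apply Lemma~\ref{lem:sparse} to $\widetilde F_k$ with $r=2^k$ and accuracy $\epsilon_0$. Here $m_kr\lesssim n\ell\epsilon_0^{-2}$ and $\log(n+m_k)\lesssim\ell$. We obtain $Z_k$ with $\|\nabla(Z_k-\widetilde F_k)\|\le\epsilon_0$ and
\[
\nnz(Z_k)\lesssim\frac{\ell^4}{\epsilon_0}\cdot\ell^8\cdot\frac{\ell^3}{\epsilon_0^2}\cdot\frac{n\ell}{\epsilon_0^2}=n\,\ell^{16}\epsilon_0^{-5}.
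\]
It follows that $\|\nabla(Z_kZ_k^T-T_k)\nabla^T\|\le2\epsilon_0+\epsilon_0(2\sqrt2+\epsilon_0)\le6\epsilon_0$. The matrix $Z=[Z_0,\dots,Z_J]$ therefore satisfies $\|\nabla(ZZ^T-A^{-1})\nabla^T\|\le\epsilon$, which is \eqref{eq:approx}, and it has the stated number of nonzeros.
\end{proof}

It remains to spread the nonzeros evenly over the rows. For this, we disaggregate with large internal weights, in the manner of \cite{HUZ,KV}.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] If $A\in\R^{n\times n}$ is symmetric, positive definite, and diagonally dominant, then there is a matrix $Z$ with $O(\epsilon^{-7}\log^{23}n)$ nonzeros in each row that satisfies \eqref{eq:approx}.
\item[(b)] If $A$ is the Laplacian of a connected graph with $n$ vertices and positive weights, then there is a matrix $Z$ with $O(\epsilon^{-7}\log^{23}n)$ nonzeros in each row that satisfies \eqref{eq:goal}.
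\end{enumerate}
In both cases, $\kappa(ZZ^TA)\le(1+\epsilon)/(1-\epsilon)$.
\end{theorem}

\begin{proof}
It is enough to reach accuracy $O(\epsilon)$. Suppose first that $A$ is a grounded Laplacian, and write $\nnz_y(Z)$ for the number of nonzeros in row $y$.

Let $c$ be a probability vector on $V$. Disaggregate each vertex $y$ into $d_y=1+\lfloor nc(y)\rfloor$ copies. One copy keeps the original edges, and each of the others is joined to it by an edge of weight $\|A\|/\epsilon$. The resulting grounded Laplacian $A_D$ has order at most $2n$. For any choice of one copy of each vertex, the corresponding principal submatrix of $A_D^{-1}$ is $A^{-1}$ plus a diagonal matrix with entries $0$ or $\epsilon/\|A\|$. It therefore lies between $A^{-1}$ and $(1+\epsilon)A^{-1}$.

Apply Theorem~\ref{thm:total} to $A_D$, and keep the sparsest row among the copies of each vertex. Since $d_y\ge nc(y)$, we obtain $Z$ with
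\begin{equation}\label{eq:weighted}
(1-\epsilon)A^{-1}\preceq ZZ^T\preceq(1+\epsilon)^2A^{-1}
\end{equation}
and $\sum_yc(y)\nnz_y(Z)\le s_0$, where $1\le s_0\lesssim\ell^{22}\epsilon^{-5}$ does not depend on $c$. As $c$ varies, only finitely many vectors of row counts occur. By the minimax theorem, there are finitely many matrices $Z_i$ satisfying \eqref{eq:weighted}, and weights $t_i>0$ with sum one, such that
\[
\sum_it_i\nnz_y(Z_i)\le s_0\qquad\text{for every }y .
\]

Keep each column of each $Z_i$ independently with probability $p_i=\min(1,Ct_i\ell\epsilon^{-2})$, and multiply it by $(t_i/p_i)^{1/2}$. Let $Z$ consist of all the columns kept. Then $\E ZZ^T=\sum_it_iZ_iZ_i^T$. Every column of $Z_i$ has squared $A$-norm at most $4$, so a rescaled column with $p_i<1$ has squared $A$-norm at most $4\epsilon^2/(C\ell)$. For large $C$, \eqref{eq:bern} gives $\|\nabla(ZZ^T-\E ZZ^T)\nabla^T\|\le\epsilon$ with probability at least $3/4$. By the Chernoff bound, with probability at least $3/4$ every row has at most $2C\ell\epsilon^{-2}s_0$ nonzeros. This proves (a) for grounded Laplacians.

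For general $A$ in (a), we use Gremban's reduction \cite{Gremban}. Adding $\epsilon\lambda_{\min}(A)I$ changes $A$ by a factor of at most $1+\epsilon$, so we may assume strict diagonal dominance. Write $A=D-W_-+W_+$, where $D$ is diagonal and $W_\pm\ge0$ are the positive and negative off-diagonal parts. Set
\[
\widehat A=\begin{pmatrix}D-W_-&-W_+\\-W_+&D-W_-\end{pmatrix},\qquad Q=\frac1{\sqrt2}\,[\,I,\,-I\,].
\]
Then $\widehat A$ is a grounded Laplacian and $Q\widehat A^{-1}Q^T=A^{-1}$. If $\widehat Z$ is the factor for $\widehat A$, take $Z=Q\widehat Z$.

For (b), ground any one vertex, apply (a), and append a zero row. (The case of a grounded Laplacian of order one is trivial.) For $b\perp\one$, the form $\ip{A^+b}{b}$ equals the form of the inverse of the grounded Laplacian on the remaining entries of $b$. This gives \eqref{eq:goal}.
\end{proof}

Approximate Cholesky factors of $A$ can have $O(n)$ nonzeros \cite{LPS}. Our last result shows that factors of the inverse cannot. It also shows that the weights on the copies are needed.

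\begin{theorem}\label{thm:lower}
Let $A$ be the Laplacian of the unweighted path on $n\ge2$ vertices, and suppose that $\kappa(ZZ^TA)\le\kappa$. Then $\nnz(Z)\ge n\log n/(21\kappa)$. If every column of $Z$ is constant on its support, then $\nnz(Z)\ge n^2/(20\kappa)$.
\end{theorem}

\begin{proof}
Scale $Z$ so that $I\preceq\nabla ZZ^T\nabla^T\preceq\kappa I$ on $\R^{n-1}$. The vectors $x_k(e)=\sqrt{2/n}\,\sin(\pi ke/n)$, $1\le k<n$, form an orthonormal basis of $\R^{n-1}$, and $\|\nabla^Tx_k\|_\infty^2\le2\pi^2k^2/n^3$.

Let $z$ be a column with $s\ge1$ nonzeros. We have $\|z\|_A^2\le\kappa$. If $s<n$, every vertex is within distance $s$ of a zero of $z$, so $\|z\|_1^2\le s^3\kappa$. Splitting the sum at $k=n/s$, we obtain
\[
\sum_k\frac{\ip{x_k}{\nabla z}^2}k\le\frac{2\pi^2s^3\kappa}{n^3}\sum_{k\le n/s}k+\frac{s\kappa}n\le\frac{21s\kappa}{n}.
\]
For $s=n$, the last bound is immediate. Summing over the columns gives $\log n\le\sum_{k<n}1/k\le21\kappa\nnz(Z)/n$.

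If $z$ equals $a$ on its support and $s<n$, then $a^2\le\|z\|_A^2\le\kappa$, and so
\[
\ip{x_1}{\nabla z}^2\le2\pi^2\kappa s^2/n^3\le20\kappa s/n^2 .
\]
Constant columns contribute nothing. Summing over the columns gives $1\le20\kappa\nnz(Z)/n^2$.
\end{proof}

For fixed accuracy, Theorems~\ref{thm:main} and~\ref{thm:lower} place the worst-case number of copies per vertex between two powers of $\log n$. The correct power, and the time needed to compute $Z$, remain open.

\end{document}
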